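# Lagrange duality, exact directions and hidden convexity in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange dual of a vector optimization problem with vectors as dual variables depends on a direction $c$ in the interior of the ordering cone. For convex problems, strong duality holds for every $c$. We ask for the converse. In the scalar case, strong duality for all right-hand sides forces the value function to be convex. We show that, in the vector case, strong duality for all right-hand sides and all directions forces convexity only up to a factor, and that the best factor valid for all cones is $1-1/e$. For a given cone we obtain the factor $1-(1-1/r)^r$, where $r$ is a geometric invariant of the cone. This is optimal for polyhedral, second-order and semidefinite cones. In finite dimensions, a set of directions forces some positive factor if and only if it is a net for Hilbert's projective metric. For finite unions of convex problems there is no loss, and a basis of directions suffices.

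## 1 Introduction

A Lagrange dual of a vector optimization problem can be built in several ways. One can scalarize by linear functionals and dualize the scalar problems, see Boţ, Grad and Wanka [4] and, for a set-valued version, Hamel and Löhne [13]. Such a dual cannot distinguish a problem from its convexification. One can also work with the infimal and supremal sets of Nieuwenhuis [21] and Tanino [24], which form a complete lattice (Löhne and Tammer [17]) and involve no convexification. In this second setting, Löhne [16] and Hernández, Löhne, Rodríguez-Marín and Tammer [14] proved strong duality for convex problems with vectors as dual variables, and [14] derived it from a notion of stability. The construction has a free parameter, a direction $c$ in the interior of the ordering cone $C$. Each direction has its own Lagrangian, subdifferential and dual problem, and the theorems hold for all of them.

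Work beyond the convex case mostly uses larger classes of multipliers. Dinh and Long [7, 8] characterize strong duality with operators, under linear perturbations of the objective, by epigraphs of conjugate maps. Dunbar, Sinha and Schaefer [9] and Brun, Perini, Sinha and Schaefer [5] show that matrix multipliers can improve on the convex hull relaxation of a multiobjective integer program. García-Castaño and Melguizo-Padial [11] use convex processes as multipliers.

For scalar problems the role of convexity is well understood. Let $f$ be bounded below and consider

$$(\mathrm p_u)\qquad v(u):=\inf\{f(x)\mid g(x)+u\le 0\}.$$

The Lagrange dual has the value $v^{**}(u)$, see [23]. So there is no duality gap for any $u$ if and only if $v$ is convex and lower semicontinuous. The corresponding question for the duals of [14] does not seem to have been studied:

*If strong duality holds for all right-hand sides and all directions $c$, must the perturbation map be convex?*

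We show that the answer is no, but that convexity can fail only by a bounded factor. Let $W$ be the perturbation map and $\widehat W$ its closed convex hull. Suppose that the objective takes values in $C$ and that the right-hand side $0$ can be met at cost $0$. Then strong duality for all right-hand sides and directions implies

$$W\big((1-1/e)\,u\big)\preccurlyeq \widehat W(u)\preccurlyeq W(u)$$

at every right-hand side $u$ satisfying Slater's condition. This holds for any number of objectives and constraints, and $1-1/e$ cannot be improved. For the standard cones we find the optimal factor:

| ordering cone | optimal factor |
|---|---|
| pointed polyhedral cone in $\mathbb R^q$ | $1-(1-1/q)^q$ |
| positive semidefinite $n\times n$ matrices | $1-(1-1/n)^n$ |
| second-order cone of any dimension $\ge2$ | $3/4$ |

The proof rests on an inequality for increasing functions that are concave along the directions of $C$. For $C=\mathbb R^q_+$ these are the up-concave functions of submodular optimization. There the constant $1-1/e$ is known from the continuous greedy method [6] and the correlation gap [1], and for differentiable up-concave functions it follows from [22, Lemma 2]. Factors of the form $1-(1-1/q)^q$ and the extremal function in Example 3.5 are also classical there, see e.g. [10]. The new points are the connection with duality, the replacement of the dimension by an invariant $r(C)$ that can be much smaller, and the results on how many directions are needed.

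Section 2 fixes the setting and introduces $r(C)$. In Section 3 we characterize strong duality for one direction, prove the converse theorem and show that it is sharp. Section 4 treats smaller sets of directions, first for general problems and then for finite unions of convex problems.

## 2 Preliminaries

### 2.1 Infimal sets and scalarization

Let $Y$ be a real linear topological space, ordered by a closed convex cone $C$ with $\emptyset\ne\operatorname{int}C\ne Y$. For $A\subseteq Y$ put $\mathrm{Cl}_+A=\operatorname{cl}(A+C)$. The infimal set $\operatorname{Inf}A$ consists of the points $y\in \mathrm{Cl}_+A$ for which $y-\operatorname{int}C$ misses $\mathrm{Cl}_+A$. By convention it is $\{+\infty\}$ if $\mathrm{Cl}_+A=\emptyset$ and $\{-\infty\}$ if $\mathrm{Cl}_+A=Y$, and the upper closures of these two elements are $\emptyset$ and $Y$.

Write $A\preccurlyeq B$ if $\mathrm{Cl}_+A\supseteq\mathrm{Cl}_+B$. The infimal sets form a complete lattice, which $\mathrm{Cl}_+$ identifies with the lattice of closed upper sets [16, 17]. In particular,

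$$\mathrm{Cl}_+\sup_i A_i=\bigcap_i\mathrm{Cl}_+A_i .\tag{1}$$

For $c\in\operatorname{int}C$ we use the scalarizing functionals (cf. [12])

$$\mu_c(y)=\min\{t\in\mathbb R\mid y\le tc\},\qquad \tau_A(y)=\inf\{t\in\mathbb R\mid y+tc\in A+C\}.$$

Since $c$ is an interior point, for all $y\in Y$ we have

$$y\in\mathrm{Cl}_+A\iff\tau_A(y)\le0,\qquad y\in\operatorname{Inf}A\iff\tau_A(y)=0.\tag{2}$$

A real function $h$ on a convex subset of $Y$ is *increasing* if $y\le y'$ implies $h(y)\le h(y')$. It is *concave along $c$* if it is concave on every segment parallel to $c$. If $h$ has both properties for some $c\in\operatorname{int}C$, it is continuous at every interior point $y$ of its domain. Indeed, $t\mapsto h(y+tc)$ is continuous at $0$, and the order interval $[y-\varepsilon c,y+\varepsilon c]$ is a neighborhood of $y$.

### 2.2 Lagrange duality

Let $X$ be a set, $U$ a separated locally convex space with dual $U^*$, and $D\subsetneq U$ a closed convex cone with nonempty interior. For $F:X\rightrightarrows Y$, $G:X\rightrightarrows U$ and $u\in U$ consider

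$$(\mathrm P_u)\qquad W(u):=\operatorname{Inf}\bigcup\{F(x)\mid x\in X,\ (G(x)+u)\cap-D\ne\emptyset\}.$$

This $W$ is the perturbation map of [14]. Put

$$E_0=\bigcup_{x\in X}(-G(x)-D)\times(F(x)+C),\qquad E=\operatorname{cl}E_0,\qquad \widehat E=\operatorname{cl}\operatorname{conv}E_0 .$$

We write $E(u)=\{y\mid (u,y)\in E\}$, and likewise for $E_0$ and $\widehat E$. Then $W(u)=\operatorname{Inf}E_0(u)$, and $E$ is the closure of the epigraph of $W$. We set $\widehat W(u)=\operatorname{Inf}\widehat E(u)$. By separation, $\widehat W$ is the bound obtained from weighted sums and scalar Lagrange duality.

Throughout, we assume that $E_0\neq\emptyset$ and that $F$ is bounded below. After a translation this means

$$E\subseteq U\times C.\tag{3}$$

The set $\Omega=\{u\mid E_0(u)\ne\emptyset\}$ satisfies $\Omega-D=\Omega$, hence

$$\operatorname{cl}\Omega-\operatorname{int}D\subseteq\operatorname{int}\Omega.\tag{4}$$

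The interior points of $\Omega$ are exactly the $u$ for which $(\mathrm P_u)$ satisfies Slater's condition.

For $c\in\operatorname{int}C$, the dual objective function and the dual value of $(\mathrm P_u)$ in the sense of [14, 16] are

$$\phi_c(u,u^*)=\operatorname{Inf}\{y+\langle u^*,u-v\rangle c\mid (v,y)\in E_0\},\qquad \bar d_c(u)=\sup_{u^*\in U^*}\phi_c(u,u^*).$$

Strong duality means $\bar d_c(u)=W(u)$. Problem $(\mathrm P_u)$ is *stable* with respect to $c$ if $W(u)\subseteq Y$ and every $y\in W(u)$ lies in $\phi_c(u,u^*)$ for some $u^*$ that is nonnegative on $D$ (see [14, Lemma 3.3 and Definition 3.4]).

### 2.3 An invariant of the ordering cone

We define

$$r(C)=\sup\Big\{\sum_{i=1}^n\mu_c(y_i)\ \Big|\ n\in\mathbb N,\ y_i\in C,\ c=\sum_{i=1}^ny_i\in\operatorname{int}C\Big\}\in[1,\infty].\tag{5}$$

Each summand is at most $1$. For fixed $c$, in finite dimensions, this supremum is the information storability of Matsumoto and Kimura [18]. Sums of this kind also give lower bounds for barrier parameters [19, Section 4.3].

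For the rest of this subsection let $Y=\mathbb R^q$ and let $C$ be pointed. A *$\nu$-barrier* is a convex $C^3$ function $\Phi$ on $\operatorname{int}C$ that tends to $+\infty$ at the boundary and satisfies

$$\Phi(tx)=\Phi(x)-\nu\log t,\qquad |\Phi'''(x)[v,v,v]|\le2\|v\|_x^3,\qquad\text{where }\|v\|_x^2=\Phi''(x)[v,v].$$

We need the following standard properties [20, Chapter 2]:

$$\Phi'(x)x=-\nu,\qquad \Phi''(x)[x,v]=-\Phi'(x)v,\tag{6}$$

$$\mu_x(v)\le\|v\|_x\quad(v\in Y),\qquad \|v\|_x\le-\Phi'(x)v\quad(v\in C).\tag{7}$$

The first inequality in (7) says that $C$ contains the Dikin ellipsoid at $x$. By a theorem of Hildebrand [15], every such cone has a $\nu$-barrier with $\nu\le q$.

Put $\psi=e^{-\Phi}$ on $\operatorname{int}C$ and $\psi=0$ elsewhere. This function is continuous and positively homogeneous of degree $\nu$. For $x\in\operatorname{int}C$ and $v\in C$, (7) gives $\psi'(x)v\ge0$ and

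$$\psi''(x)[v,v]=\psi(x)\big((\Phi'(x)v)^2-\|v\|_x^2\big)\ge0.$$

Hence $\psi$ is increasing on $Y$ and convex along every $v\in C$.

**Proposition 2.1.** *If $C$ has a $\nu$-barrier, then $r(C)\le\nu$. In particular $r(C)\le q$. The following cones, and their finite products, have a barrier with $\nu=r(C)$:*

1. *polyhedral cones, with $r(C)=q$;*
2. *the cone of positive semidefinite $n\times n$ matrices, with $r(C)=n$;*
3. *second-order cones $\{(t,z)\mid t\ge|z|\}$ of dimension at least two, with $r(C)=2$.*

**Proof.** If $c=\sum y_i$ as in (5), then $\sum\mu_c(y_i)\le-\Phi'(c)c=\nu$ by (6) and (7).

For a polyhedral cone take a chain of faces $\{0\}=C_0\subsetneq\dots\subsetneq C_q=C$. Choose $z_i$ in the relative interior of $C_i$, and linear functionals $b_i$ that are nonnegative on $C$ with $C\cap\ker b_i=C_{i-1}$. For $y_i=\varepsilon^iz_i$ and $c=\sum y_i$ we get $\mu_c(y_i)\ge b_i(y_i)/b_i(c)\to1$ as $\varepsilon\downarrow 0$. Thus $r(C)\ge q$.

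In the second case use $I=\sum e_ie_i^{T}$ and the $n$-barrier $-\log\det$. In the third use $(2,0)=(1,z)+(1,-z)$ with $|z|=1$ and the $2$-barrier $-\log(t^2-|z|^2)$. For products, barrier parameters add, and $r(C\times C')\ge r(C)+r(C')$ by (5). $\Box$

## 3 Exact directions, stability and a converse of strong duality

Even convex problems can have a duality gap on the boundary of $\Omega$. We therefore ask for strong duality only on a dense set.

**Definition 3.1.** A direction $c\in\operatorname{int}C$ is called *exact* if $\bar d_c(u)=W(u)$ for all $u$ in a dense subset of $U$.

Fix $c\in\operatorname{int}C$. For $y\in Y$ let

$$\sigma_y(u)=\inf\{t\mid(u,y+tc)\in E_0\},\qquad S_y=\{(u,t)\mid(u,y+tc)\in E\}.$$

By (3), $\sigma_y\ge\mu_c(-y)$, and $\sigma_y$ is finite exactly on $\Omega$. Moreover, $\sigma_{y+tc}=\sigma_y-t$ and $\sigma_y(u-d)\le\sigma_y(u)$ for $d\in D$. These last two properties pass to the biconjugates $\sigma_y^{**}$.

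**Lemma 3.2.** *We have $\bar d_c(u)=W(u)$ if and only if $\sigma_y^{**}(u)=\sigma_y(u)$ for all $y\in Y$. Furthermore, $S_y=\operatorname{cl}\operatorname{epi}\sigma_y$.*

**Proof.** Let $A$ be the set whose infimal set defines $\phi_c(u,u^*)$. Then

$$\tau_A(y)=\inf_{v\in U}\big(\sigma_y(v)+\langle u^*,u-v\rangle\big).\tag{8}$$

By (1) and (2), $y\in\mathrm{Cl}_+\bar d_c(u)$ means $\sigma_y^{**}(u)\le0$, while $y\in\mathrm{Cl}_+W(u)$ means $\sigma_y(u)\le0$. Replacing $y$ by $y+tc$ gives the first claim.

The set $S_y$ is closed and contains $\operatorname{epi}\sigma_y$. Conversely, let a net $(u_j,y_j)$ in $E_0$ converge to $(u,y+tc)$. For $\varepsilon>0$ we eventually have $y_j\le y+(t+\varepsilon)c$, so $\sigma_y(u_j)\le t+\varepsilon$. Hence $(u,t)\in\operatorname{cl}\operatorname{epi}\sigma_y$. $\Box$

**Theorem 3.3.** *For $c\in\operatorname{int}C$ the following are equivalent:*

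1. *$c$ is exact;*
2. *$S_y$ is convex for every $y\in Y$;*
3. *$\bar d_c(u)=W(u)$ for every $u$ outside the boundary of $\Omega$.*

*In this case, for every $u\in\operatorname{int}\Omega$, problem $(\mathrm P_u)$ is stable with respect to $c$ and $\mathrm{Cl}_+W(u)=E(u)$.*

**Proof.** By (4), the complement of the boundary of $\Omega$ is dense, so 3 implies 1.

Assume 1 and let $\sigma_y^{**}(u)\le t$. Every neighborhood of $u$ contains a point $v\in u-\operatorname{int}D$ at which strong duality holds. There $\sigma_y(v)=\sigma_y^{**}(v)\le t$. Hence $(u,t)\in S_y$. The reverse inclusion is clear, so $S_y=\operatorname{epi}\sigma_y^{**}$ is convex.

Assume 2. Since $\sigma_y$ is bounded below, the Fenchel–Moreau theorem gives $S_y=\operatorname{epi}\sigma_y^{**}$. Thus $\sigma_y^{**}$ is the lower semicontinuous hull of $\sigma_y$, and both functions equal $+\infty$ outside $\operatorname{cl}\Omega$.

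Let $u\in\operatorname{int}\Omega$ and choose $d\in\operatorname{int}D$ with $u+d\in\Omega$. The convex function $\sigma_y^{**}$ is bounded above on the neighborhood $u+d-D$ of $u$, so it is continuous and subdifferentiable at $u$. For $\varepsilon>0$ we have $\sigma_y\ge\sigma_y(u)$ on the neighborhood $u+D$ of $u+\varepsilon d$. Therefore

$$\sigma_y(u)\le\lim_{\varepsilon\downarrow0}\sigma_y^{**}(u+\varepsilon d)=\sigma_y^{**}(u).$$

This proves 3 and $\mathrm{Cl}_+W(u)=E(u)$.

Finally let $y\in W(u)$, that is, $\sigma_y(u)=0$. A subgradient $u^*$ of $\sigma_y^{**}$ at $u$ is nonnegative on $D$ by monotonicity, and it makes (8) equal to zero. By (2), $y\in\phi_c(u,u^*)$. $\Box$

**Remark 3.4.** For a convex problem $E$ is convex, so every direction is exact, in agreement with [14]. Condition 2 is a sectional convexity of the kind that Dinh and Long [7] study for epigraphs of conjugate maps.

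**Example 3.5.** Let $h:C\to[0,\infty)$ be continuous and increasing with $h(0)=0$. The *problem associated with $h$* is to minimize $x\in C$ subject to $h(x)\ge u$. Here $U=\mathbb R$, $D=\mathbb R_+$, $F(x)=\{x\}$, $G(x)=\{-h(x)\}$, and

$$E=\{(u,y)\mid y\in C,\ u\le h(y)\}.$$

By Theorem 3.3, $c$ is exact if and only if $h$ is concave along $c$.

For $C=\mathbb R^q_+$ with $q\ge2$, take $h(y)=1-\prod_i(1-y_i)_+$. A product of nonnegative, nonincreasing convex functions of one variable is convex, so every direction is exact. But for $0<u\le1$ the set $E(u)$ contains the points $ue_i$ and not their mean, because $1-(1-u/q)^q<u$.

We now show that this example is the worst possible. For $s\ge0$ let

$$\alpha_r(s)=1-(1-s/r)_+^{\,r}\quad(1\le r<\infty),\qquad\alpha_\infty(s)=1-e^{-s}.$$

These numbers are nonincreasing in $r$.

**Lemma 3.6.** *Let $h:C\to[0,\infty)$ be increasing and concave along every $c\in\operatorname{int}C$, and let $r(C)\le r\le\infty$. Then*

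$$h\Big(s\sum_{i=1}^n\lambda_iy_i\Big)\ge\alpha_r(s)\sum_{i=1}^n\lambda_ih(y_i)$$

*for all $s>0$ and all convex combinations of points $y_1,\dots,y_n\in\operatorname{int}C$.*

**Proof.** Fix the $y_i$ and put $h_i=h(y_i)$. Replace $r$ by $\min\{r,n\}$, which only strengthens the claim. For $z\in\mathbb R^n_+\setminus\{0\}$ write

$$s=\sum z_i,\qquad\lambda_i=z_i/s,\qquad \bar y=\sum\lambda_iy_i,\qquad\bar h=\sum\lambda_ih_i,\qquad p_i=\mu_{\bar y}(y_i)>0 .$$

Applying (5) to the vectors $\lambda_iy_i$ gives

$$\sum\lambda_ip_i\le r.\tag{9}$$

Put $\Psi(z)=\alpha_r(s)\bar h$ and $\Delta(z)=h(s\bar y)-\Psi(z)$. We must show that $\Delta\ge0$.

If $s\ge r$, then $y_i\le p_i\bar y$, concavity along $\bar y$ and (9) give

$$\bar h\le\sum\lambda_ih(p_i\bar y)\le h(r\bar y)\le h(s\bar y),$$

so $\Delta(z)\ge0$. Moreover, $\Delta$ is continuous and $\liminf_{z\to0}\Delta(z)\ge0$. If the claim fails, $\Delta$ therefore attains a negative minimum at some $z$ with $0<s<r$.

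At this point write $\alpha=\alpha_r(s)$, $\alpha'=\alpha_r'(s)$ and $\beta=\alpha/s\in(0,1]$. Direct calculation gives

$$\partial_i\Psi(z)=\beta(h_i-\bar h)+\alpha'\bar h,\qquad 1-\alpha=(1-s/r)\alpha'.\tag{10}$$

Let $z_i>0$. The function $g(t)=h(s\bar y+ty_i)$ is concave on the interval where its argument lies in $C$, and $0$ is an interior point of this interval. As $g(t)-\Psi(z+te_i)$ has a local minimum at $0$, we have $g'_-(0)\le\partial_i\Psi(z)\le g'_+(0)$. By concavity both are equalities, so $g(t)\le g(0)+t\,\partial_i\Psi(z)$ on the whole interval.

We use this at $t=1-s/p_i$, which may be negative. This value is admissible because

$$s\bar y+ty_i=y_i+\frac{s}{p_i}(p_i\bar y-y_i)\ge y_i .$$

Monotonicity and $g(0)<\alpha\bar h$ now yield

$$h_i<\alpha\bar h+\Big(1-\frac s{p_i}\Big)\big(\beta(h_i-\bar h)+\alpha'\bar h\big).$$

Subtract $\bar h$, multiply by $p_i$ and use the second identity in (10). With $K=s\alpha'\bar h/r\ge0$ the result is

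$$(h_i-\bar h)\big((1-\beta)p_i+\alpha\big)<K(p_i-r).$$

Consequently,

$$h_i-\bar h<\frac{K(p_i-r)}{(1-\beta)p_i+\alpha}\le\frac{K(p_i-r)}{(1-\beta)r+\alpha},$$

where the second inequality holds for either sign of $p_i-r$. Multiply by $\lambda_i$ and sum over all $i$ with $z_i>0$. The left side gives $0$, and the right side gives at most $0$ by (9). This is a contradiction. $\Box$

To pass from functions to problems, define

$$h_{u^*}(y)=\sup\{\langle u^*,u\rangle\mid(u,y)\in E\}\qquad(u^*\in U^*).$$

Let $c$ be exact and $M\in\mathbb R$. By Theorem 3.3, $\min\{M,h_{u^*}\}$ is finite, increasing and concave along $c$ on every convex subset of the projection of $E$ to $Y$. The sets $\{u\mid(u,y)\in E\}$ are closed and convex, so separation gives

$$(u,y)\in E\iff\langle u^*,u\rangle\le h_{u^*}(y)\quad\text{for all }u^*\in U^*.\tag{11}$$

**Theorem 3.7 (hidden convexity).** *Suppose that every $c\in\operatorname{int}C$ is exact. Let $r(C)\le r\le\infty$, $s>0$ and $(u_0,y_0)\in E$. Then*

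$$\big(u_0+\alpha_r(s)(u-u_0),\ y_0+sy\big)\in E\qquad\text{for all }(u,y)\in\widehat E.$$

*In particular, if $(0,0)\in E$, then*

$$W\big(\alpha_r(s)\,u\big)\preccurlyeq s\,\widehat W(u)\qquad\text{for all }u\in\operatorname{int}\Omega .$$

**Proof.** Since $E$ is closed and (3) holds, it suffices to treat a convex combination $(u,y)=\sum\lambda_i(u_i,y_i)$ with $(u_i,y_i)\in E$ and $y_i\in\operatorname{int}C$. Fix $u^*$ and take $M\ge\langle u^*,u_i\rangle$ for $i=0,\dots,n$. The function

$$h(z)=\min\{M,h_{u^*}(y_0+z)\}-\langle u^*,u_0\rangle\qquad(z\in C)$$

satisfies the assumptions of Lemma 3.6. Since $y_0\in C$, we have $h(y_i)\ge\langle u^*,u_i-u_0\rangle$. Hence

$$h_{u^*}(y_0+sy)\ge\langle u^*,u_0\rangle+h(sy)\ge\big\langle u^*,u_0+\alpha_r(s)(u-u_0)\big\rangle,$$

and (11) gives the first claim.

Now let $(0,0)\in E$, $\alpha=\alpha_r(s)$ and $u\in\operatorname{int}\Omega$. The first claim gives $s\widehat E(u)\subseteq E(\alpha u)$. Choose $d\in\operatorname{int}D$ with $u+d\in\Omega$. The first claim also gives $\alpha(u+d)\in\operatorname{cl}\Omega$, so $\alpha u\in\operatorname{int}\Omega$ by (4). Thus $E(\alpha u)=\mathrm{Cl}_+W(\alpha u)$ by Theorem 3.3. $\Box$

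**Remark 3.8.** The estimate in the introduction is the case $s=1$, $r=\infty$, together with the trivial inequality $\widehat W\preccurlyeq W$. If $(0,0)\in E$ and $r(C)<\infty$, the choice $s=r(C)$ leaves the right-hand side unchanged:

$$\widehat W(u)\preccurlyeq W(u)\preccurlyeq r(C)\,\widehat W(u)\qquad(u\in\operatorname{int}\Omega).$$

This resembles the factor $q$ in the approximation of Pareto sets by weighted sums (see [3]), but here the constraints are convexified as well. If $E$ is a cone, then $\alpha_r(s)/s\to1$ as $s\downarrow0$ shows that $E=\widehat E$.

We turn to sharpness. Let $\emptyset\ne\Gamma\subseteq\operatorname{int}C$ and $s>0$. Denote by $a(\Gamma,s)$ the supremum of all $a\in[0,1]$ with the following property: in every problem with $(0,0)\in E$ for which all $c\in\Gamma$ are exact,

$$(u,y)\in\widehat E\quad\Longrightarrow\quad(au,sy)\in E .$$

**Theorem 3.9 (sharpness).** *Let $C\subseteq\mathbb R^q$ be pointed with a $\nu$-barrier, and let $r=r(C)$. Then*

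$$1-(1-s/r)_+^{\,r}\le a(\operatorname{int}C,s)\le1-(1-s/r)_+^{\,\nu}.$$

*Thus, for every such cone, $a(\operatorname{int}C,s)=1$ if and only if $s\ge r(C)$. For the cones listed in Proposition 2.1, $a(\operatorname{int}C,s)=\alpha_r(s)$ for all $s>0$.*

**Proof.** The lower bound is Theorem 3.7. For the upper bound let $c=\sum y_i\in\operatorname{int}C$ with $y_i\in C\setminus\{0\}$. Put $p_i=\mu_c(y_i)>0$ and $\rho=\sum p_i$. With $\psi$ from Section 2.3, the function

$$h(y)=1-\psi(c-y)/\psi(c)\qquad(y\in C)$$

is continuous, increasing and concave along all directions of $C$, and $h(0)=0$. So every direction is exact for the associated problem.

The points $c-y_i/p_i$ lie on the boundary of $C$, hence $h(y_i/p_i)=1$. Taking the weights $p_i/\rho$ shows that $(1,c/\rho)\in\widehat E$. Therefore

$$a(\operatorname{int}C,s)\le h(sc/\rho)=1-(1-s/\rho)_+^{\,\nu}.$$

Let $\rho$ tend to $r$. $\Box$

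This proves the table in the introduction. Letting $q\to\infty$ for $\mathbb R^q_+$ shows that $1-1/e$ is the best factor valid for all cones. All the examples have a single-valued objective and one scalar constraint.

**Remark 3.10.** For cones without a barrier of parameter $r(C)$, we do not determine $a(\operatorname{int}C,s)$ exactly when $s<r(C)$. However,

$$1-1/e<a(\operatorname{int}C,1)\le3/4$$

for every pointed cone in $\mathbb R^q$, $q\ge2$. For the upper bound, write an interior point of the dual cone as a sum $b_1+b_2$ of two boundary points. Then there are $y_1,y_2\in C$ with $b_i(y_j)=\delta_{ij}$. The function $h=1-(1-b_1)_+(1-b_2)_+$ is concave along $C$ as in Example 3.5. It equals $1$ at $y_1$ and $y_2$, and $3/4$ at their midpoint.

## 4 Strong duality for smaller sets of directions

In this section $Y=\mathbb R^q$ with $q\ge2$, and $C$ is pointed. We first determine the sets of directions that force any positive factor.

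Hilbert's projective metric on $\operatorname{int}C$ is $d_H(x,y)=\log\big(\mu_x(y)\mu_y(x)\big)$. Thus $d_H(x,y)\le\log\kappa$ if and only if $x\le ty\le\kappa x$ for some $t>0$. A nonempty set $\Gamma\subseteq\operatorname{int}C$ is a *net* if

$$\delta(\Gamma):=\sup_{x\in\operatorname{int}C}\ \inf_{c\in\Gamma}d_H(x,c)<\infty.$$

**Theorem 4.1.** *If $\Gamma$ is a net, then $a(\Gamma,s)\ge\min\{1,\,s\,e^{-\delta(\Gamma)}/r(C)\}$ for all $s>0$. Otherwise $a(\Gamma,s)=0$ for all $s>0$.*

**Proof.** Let $\Gamma$ be a net, $\kappa>e^{\delta(\Gamma)}$ and $r=r(C)$. Let $h:C\to[0,\infty)$ be increasing and concave along each $c\in\Gamma$. For a convex combination $\bar y=\sum\lambda_iy_i$ of interior points, choose a positive multiple $c$ of an element of $\Gamma$ with $\bar y\le c\le\kappa\bar y$. With $p_i=\mu_{\bar y}(y_i)$, (5) gives

$$\sum\lambda_ih(y_i)\le\sum\lambda_ih(p_ic)\le h(rc).$$

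Since $h(0)\ge0$, we also have

$$h(s\bar y)\ge h(sc/\kappa)\ge\min\{1,s/(\kappa r)\}\,h(rc).$$

Use these two estimates instead of Lemma 3.6 in the proof of Theorem 3.7, and let $\kappa\downarrow e^{\delta(\Gamma)}$.

Now suppose that $\Gamma$ is not a net. Take a $\nu$-barrier and put $\eta=1/(4\nu)$, $\gamma=(1+\eta)/\nu$ and $g=\psi^\gamma$. The function $g$ is increasing and positively homogeneous of degree $1+\eta$. We claim that, for $x,c\in\operatorname{int}C$,

$$d_H(x,c)>\log3\quad\Longrightarrow\quad g''(x)[c,c]\le0.\tag{12}$$

By (7) we may scale $c$ so that $\Phi'(x)c=-\nu$. Write $c=x+w$. Then (6) gives $\Phi'(x)w=0$ and $\|c\|_x^2=\nu+\|w\|_x^2$. Hence

$$g''(x)[c,c]=\gamma g(x)\big(\gamma\nu^2-\nu-\|w\|_x^2\big)=\gamma g(x)\big(\tfrac14-\|w\|_x^2\big).$$

If this is positive, then $\pm w\le x/2$ by (7). So $x/2\le c\le3x/2$ and $d_H(x,c)\le\log3$. This proves (12).

Fix $T>1$. Since $\Gamma$ is not a net, there is $x_0\in\operatorname{int}C$, scaled so that $\psi(x_0)=1$, with

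$$d_H(x_0,c)>\nu\log(1+T)+\log3\qquad\text{for all }c\in\Gamma.$$

Define

$$h(y)=\min\{g(x_0+y),(1+T)^{1+\eta}\}-1\qquad(y\in C).$$

This function is continuous and increasing, and $h(0)=0$. Suppose that $g(x_0+y)<(1+T)^{1+\eta}$. Convexity of $\psi$ along $y$ and (7) give

$$(1+T)^\nu>\psi(x_0+y)\ge1-\Phi'(x_0)y\ge1+\mu_{x_0}(y).$$

Thus $x_0\le x_0+y\le(1+T)^\nu x_0$. By the triangle inequality, $d_H(x_0+y,c)>\log3$ for all $c\in\Gamma$.

It follows from (12) that, on each half-line in $C$ with direction $c\in\Gamma$, the function $h$ is increasing and concave until it reaches its maximum, and constant afterwards. So all $c\in\Gamma$ are exact for the associated problem.

Combining $(0,0)$ and $(h(Tx_0),Tx_0)$ gives $(h(Tx_0)/T,\,x_0)\in\widehat E$. Hence

$$a(\Gamma,s)\le\frac{T\,h(sx_0)}{h(Tx_0)}\le\frac{T(1+s)^{1+\eta}}{(1+T)^{1+\eta}-1}.$$

The right side tends to $0$ as $T\to\infty$. $\Box$

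**Remark 4.2.** Since $d_H$ is unbounded, no finite or compact set of directions forces a positive factor. By [14, Section 4], the dual with positive operators as variables has no gap whenever the dual for a single direction has none. So strong duality with operators does not force a positive factor either.

The situation changes if $E$ is a finite union of convex sets. This covers mixed-integer convex problems with finitely many integer assignments. The sign-averaging step in the next proof is a known device for separately convex functions, cf. Ball, Kirchheim and Kristensen [2].

**Lemma 4.3.** *Let $O\subseteq\mathbb R^q$ be open and convex, and let $h:O\to\mathbb R$ be continuous and concave along each vector of a basis $c_1,\dots,c_q$. If $h$ is the maximum of finitely many concave functions $h_k:O\to[-\infty,\infty)$, then $h$ is concave.*

**Proof.** Since $h$ is continuous, we may replace each $h_k$ by its upper semicontinuous hull.

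Suppose that $h$ is not concave. Then there are a segment $[x_1,x_1+v]\subseteq O$ and an affine function $\ell$ such that $h-\ell$ vanishes at both endpoints and is negative at a point $x_2$ between them. Write points of $\mathbb R^q$ as $x_1+tv+z$ with $z\perp v$, and put

$$Q=\ell-\varepsilon t(1-t)-N|z|^2 .$$

Choose $\varepsilon>0$ so that $m:=(h-Q)(x_2)<0$. Next choose $\rho>0$ so that the cylinder $\{0\le t\le1,\ |z|\le\rho\}$ lies in $O$ and $h-\ell>m$ on its two end faces. Finally choose $N>0$ so that $h-Q>0$ on its lateral surface. Then $h-Q$ attains its minimum over the cylinder at an interior point $x$.

Let $R(w)=h(x+w)-h(x)-Q'(x)w$. For some constant $K$ and all small $w$ and $\theta$,

$$R(w)\ge-K|w|^2,\qquad R(\theta v)\ge\varepsilon\theta^2.\tag{13}$$

Write $w=\sum w_jc_j$. Concavity along $c_1,\dots,c_q$, applied in turn, gives

$$0=R(0)\ge2^{-q}\sum_{\omega\in\{-1,1\}^q}R\Big(\sum_j\omega_jw_jc_j\Big).$$

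Bounding all terms except $R(w)$ by (13), we obtain $R(w)\le K'|w|^2$ for some constant $K'$ and all small $w$.

Put $R_k(w)=h_k(x+w)-h(x)-Q'(x)w$. If $R_k(0)=0$, concavity gives

$$R_k(w)\le R_k(\theta w)/\theta\le K'\theta|w|^2\qquad(0<\theta\le1),$$

so $R_k\le0$ near $0$. If $R_k(0)<0$, the same holds by upper semicontinuity. Thus $R=\max_kR_k\le0$ near $0$, contrary to (13). $\Box$

Let $A$ be the closure of the projection of $E_0$ to $Y$. This is the upper image of the problem without its constraint. If $(0,0)\in E$, then $A=C$ is automatically convex.

**Theorem 4.4.** *Suppose that $E$ is a finite union of convex sets. Then $E$ is convex if and only if $A$ is convex and there are $q$ linearly independent exact directions.*

**Proof.** If $E$ is convex, so is $A$, and every direction is exact by Theorem 3.3.

Conversely, let $A$ be convex and let $c_1,\dots,c_q$ be linearly independent exact directions. The open convex set $O=\operatorname{int}A=A+\operatorname{int}C$ lies in the projection of $E_0$. Fix $u^*\in U^*$ and $M\in\mathbb R$. On $O$, the function $h=\min\{M,h_{u^*}\}$ is finite, increasing and concave along each $c_j$, and hence continuous. If $E=\bigcup_kE_k$ with finitely many convex sets $E_k$, then $h$ is the maximum of the concave functions

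$$h_k(y)=\min\big\{M,\ \sup\{\langle u^*,u\rangle\mid(u,y)\in E_k\}\big\}.$$

By Lemma 4.3, $h$ is concave on $O$. Since $u^*$ and $M$ are arbitrary, (11) shows that $E\cap(U\times O)$ is convex. This set is dense in $E$, because it contains $(u,y+\varepsilon c_1)$ for all $(u,y)\in E$ and $\varepsilon>0$. Hence $E$ is convex. $\Box$

**Remark 4.5.** The number $q$ cannot be lowered. Let $\emptyset\neq\Gamma\subseteq\operatorname{int}C$ lie in the kernel of a linear functional $\ell\ne0$, and choose a linear functional $b$ with $b\pm\ell\ge0$ on $C$. Then $h=b+|\ell|$ is increasing and affine along every $c\in\Gamma$, but it is not concave on $C$. For the associated problem all directions in $\Gamma$ are exact, and $E$ is a nonconvex union of two convex sets.

## References

[1] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Oper. Res.*, 60, 2012.

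[2] J. M. Ball, B. Kirchheim, and J. Kristensen. Regularity of quasiconvex envelopes. *Calc. Var. Partial Differential Equations*, 11, 2000.

[3] C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory Comput. Syst.*, 66, 2022.

[4] R. I. Boţ, S.-M. Grad, and G. Wanka. *Duality in Vector Optimization*. Springer, 2009.

[5] M. Brun, T. Perini, S. Sinha, and A. J. Schaefer. On the strength of Lagrangian duality in multiobjective integer programming. *Math. Program.*, 2025. doi:10.1007/s10107-024-02121-z.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40, 2011.

[7] N. Dinh and D. H. Long. Sectional convexity of epigraphs of conjugate mappings with applications to robust vector duality. arXiv:1910.10522, 2019.

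[8] N. Dinh and D. H. Long. New representations of epigraphs of conjugate mappings and Lagrange, Fenchel–Lagrange duality for vector optimization problems. arXiv:2105.13299, 2021.

[9] A. Dunbar, S. Sinha, and A. J. Schaefer. Relaxations and duality for multiobjective integer programming. *Math. Program.*, 2024. doi:10.1007/s10107-023-02022-7.

[10] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory Comput.*, 6, 2010.

[11] F. García-Castaño and M. Á. Melguizo-Padial. Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186, 2026.

[12] C. Gerth and P. Weidner. Nonconvex separation theorems and some applications in vector optimization. *J. Optim. Theory Appl.*, 67, 1990.

[13] A. H. Hamel and A. Löhne. Lagrange duality in set optimization. *J. Optim. Theory Appl.*, 161, 2014.

[14] E. Hernández, A. Löhne, L. Rodríguez-Marín, and C. Tammer. Lagrange duality, stability and subdifferentials in vector optimization. *Optimization*, 62, 2013. arXiv:1211.0419.

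[15] R. Hildebrand. Canonical barriers on convex cones. *Math. Oper. Res.*, 39, 2014.

[16] A. Löhne. *Vector Optimization with Infimum and Supremum*. Springer, 2011.

[17] A. Löhne and C. Tammer. A new approach to duality in vector optimization. *Optimization*, 56, 2007.

[18] K. Matsumoto and G. Kimura. Information storing yields a point-asymmetry of state space in general probabilistic theories. arXiv:1802.01162, 2018.

[19] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[21] J. W. Nieuwenhuis. Supremal points and generalized duality. *Math. Operationsforsch. Statist. Ser. Optim.*, 11, 1980.

[22] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. *NeurIPS*, 2024. arXiv:2405.00065.

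[23] R. T. Rockafellar. *Conjugate Duality and Optimization*. SIAM, 1974.

[24] T. Tanino. Conjugate duality in vector optimization. *J. Math. Anal. Appl.*, 167, 1992.
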